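\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Of}{\Omega^{\rm f}}
\newcommand{\Ov}{\Omega^{\rm v}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}

\title{One Extra Bit Makes Perceptual Lossy Compression\\ Optimally Controllable for Every Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Wen and Liu showed that one minimum MSE (MMSE) encoder and two decoders attain the whole distortion-perception (D-P) bound of lossy compression, provided that perception is measured by the Wasserstein-2 distance. We extend this result to all Wasserstein distances, to total variation, and to every transport cost that increases with Euclidean distance. For any square-integrable source, an MMSE encoder with one extra bit, followed by a sample-dependent interpolation of the same two decoders, matches or beats every fixed-rate system under each of these measures and at each perception level. The overhead is one bit in total, whatever the dimension, and no distortion is lost. More generally, for costs whose increments are within a factor $K$ of quadratic, the codebook need only grow by the factor $\big((1+\sqrt{2K})/(\sqrt2+\sqrt K)\big)^2$. For variable-rate codes the same factor multiplies the rate, up to two additive bits. The case $K=1$ is the original theorem. We prove that the factor is optimal in both rate models. Finally, with no extra rate, there are sources on which every single encoder loses almost $3$~dB under Wasserstein-$p$ perception, for each finite $p\ne2$.
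\end{abstract}

\section{Introduction}

A lossy codec is judged both by how close its output is to its input and by how natural the output looks. The second criterion is commonly modeled as a distance between the source and output distributions, and at a given rate it conflicts with the first \citep{BM18,BM19}. A codec that serves many users should therefore be able to move along the distortion-perception (D-P) tradeoff without encoding the data again.

\citet[Theorem 1]{Yan22} proved that this is possible at no cost for mean squared error (MSE) and Wasserstein-2 perception. An MMSE encoder is optimal at every perception level, and an optimal decoder is a fixed convex combination of the posterior mean and a posterior sample. Their proof relies on distortion and perception being built from the same quadratic cost. It does not cover, for example, the Wasserstein-1 distance used in adversarial training. For general sources and other perception measures, the best guarantee we know for a single encoder allows the distortion to double \citep{Zhang21}.

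In this paper, we show that the factor of two in distortion can be replaced by a factor of two in codebook size, that is, by one bit. Our contributions are the following.

\begin{itemize}
\item \textbf{A two-decoder theorem for all radial transport costs.} An MMSE encoder with $2M$ messages attains or improves on every point of the optimal $M$-message D-P bound. This holds simultaneously for all Wasserstein distances, total variation and the other costs defined in Section~3.1. The encoder and the two decoders do not depend on the perception measure. Only a scalar interpolation rule does.
\item \textbf{The exact price of leaving the quadratic cost.} We grade the costs by a parameter $K\in[1,\infty]$ and find the overhead needed to serve each grade, to within one message at fixed rate and two bits at variable rate. The overhead vanishes at $K=1$, where the theorem of \citet{Yan22} is recovered.
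\item \textbf{Necessity of extra rate for each individual distance.} For every finite $p\neq2$, the MMSE encoder can fail under Wasserstein-$p$ perception even with $2M-2$ messages. With $M$ messages, every encoder can lose a factor arbitrarily close to two.
\end{itemize}

The closest results are those of \citet{Yan22}, \citet{Freirich21} and \citet{Zhang21}. We take from them the orthogonal decomposition of the distortion and the idea of interpolating between two decoders, and like \citet{Yan22} we pass through a Lagrangian. There are two differences. \textit{1)} Our interpolation factor depends on the distance between the two decoded outputs. \textit{2)} The MMSE encoder is no longer optimal at its own rate, so a new comparison between encoders is needed. It is supplied by an exchange argument, which splices a competing code into the MMSE code.

\section{Related Works}

\subsection{Distortion-Perception Tradeoff}

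Without common randomness, perfect perception costs exactly twice the MMSE and is attained by posterior sampling \citep{Yan21,TA21}. For a fixed observation, \citet{Freirich21} determined the tradeoff between MSE and Wasserstein-2 perception. \citet{Zhang21} described the MSE region of a fixed representation under an arbitrary perception measure, and \citet{Freirich24} treated finite channels with general metrics. These fixed-observation results do not identify an encoder that serves the whole tradeoff.

\subsection{Universal Encoders}

\citet{Zhang21} introduced universal representations and showed that, with common randomness, scalar Gaussian sources admit them without asymptotic rate penalty. \citet{Qu25} studied limited common randomness, and \citet{Wang26} proved constant-factor universality for vector Gaussian sources in that model. Both use Wasserstein-2 perception, as does the account of one-shot universality by \citet{Hussein26}. We keep the one-shot model of \citet{Yan22}, which has an arbitrary source and no common randomness, and vary the perception measure.

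Serving many objectives by opening extra centers is a known idea in clustering \citep{KK00}. For $n$ points, \citet{GMS23} approximate all symmetric monotone norms within $1+\varepsilon$ using $O(\varepsilon^{-1}\log n)$ times as many centers. In our problem the MSE term keeps the slopes of all relevant objectives within a factor of two, which permits an exact guarantee with a constant overhead. The averaging over random subsets in our fixed-rate proof is a standard device for submodular functions; see, e.g., \citet{FMV11}.

\section{Theory for Controllable D-P Tradeoff under General Transport Costs}

\subsection{Problem Formulation}

The source $X$ takes values in $\mathbb{R}^d$, with Euclidean norm, and $\E\|X\|^2<\infty$. An encoder $E$ maps $X$ to a message $Z$ in a countable set, and a decoder $G$ maps $Z$ to $\mathbb{R}^d$. Each may use private randomness, but they share none. Logarithms are in base two, and $H_b$ is the binary entropy function. We consider the fixed-rate class $\Of_M$ of encoders with at most $M$ messages, and the variable-rate class $\Ov_R$ of encoders with $H(Z)\le R$.

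Let $\cH_\infty$ be the set of nondecreasing, lower semicontinuous functions $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. The perception index of an output $Y$ is
\[
T_h(p_X,p_Y):=\min\ \E\,h(\|X'-Y\|),
\]
where the minimum is over couplings of $X'\sim p_X$ and $Y\sim p_Y$. It is attained \citep[Theorem 4.1]{Villani}. The choice $h(s)=s^p$ gives $W_p^p$. We read $s^0$ as $\mathbf 1\{s>0\}$, so that $p=0$ gives total variation. The constraint $W_\infty\le t$ is $T_h=0$ with $h(s)=\mathbf 1\{s>t\}$.

For $1\le K<\infty$, let $\cH_K$ consist of those $h\in\cH_\infty$ with
\[
t^2-s^2\le h(t)-h(s)\le K(t^2-s^2)\qquad(0\le s\le t).
\]
Thus $\cH_1$ contains only $h(s)=s^2$. The normalization is immaterial, since rescaling $h$ only rescales the perception level.

For a given $h$, the D-P functions of an encoder $E$ and of a class $\Omega$ are
\begin{equation}
D_E(P):=\inf_G\big\{\E\|X-G(Z)\|^2:\ T_h(p_X,p_{G(Z)})\le P\big\},\qquad
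D_\Omega(P):=\inf_{E\in\Omega}D_E(P).
\end{equation}
The benchmark $D_\Omega(P)$ may use a different encoder for every $h$ and every $P$. The least MSE achievable in $\Omega$ is $D_\Omega(\infty)$.

\subsection{Main Result}

Given an encoder $E_d$ with message $Z_d$, let $X_d=G_d(Z_d):=\E[X|Z_d]$. Let $X_p=G_p(Z_d)$ be a fresh sample from $p_{X|Z_d}$. Put $r:=\|X-X_d\|$ and $D_d:=\E r^2$, and define
\begin{equation}\label{Phi}
\Phi_h(P):=\min\big\{\E(r-S)^2:\ 0\le S\le r,\ \E h(S)\le P\big\},
\end{equation}
where $S$ ranges over random variables jointly distributed with $r$. This is a scalar problem, and it depends on the source and the encoder only through the law of $r$. Finally, let
\begin{equation}
\kappa(K):=\left(\frac{1+\sqrt{2K}}{\sqrt2+\sqrt K}\right)^2,\qquad \kappa(\infty):=2 .
\end{equation}
This function increases from $\kappa(1)=1$ to $2$.

\begin{theorem}\label{main}
Let $K\in[1,\infty]$ and $\kappa=\kappa(K)$. Let $(\Omega,\Omega')$ be either
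\[
(\Of_M,\Of_N)\ \text{ with }\ N\ge\kappa M,\qquad\text{or}\qquad
(\Ov_R,\Ov_{R'})\ \text{ with }\ R'\ge\kappa\big(R+H_b(1/\kappa)\big).
\]
Let $E_d\in\Omega'$, and let $\eta:=D_d-D_{\Omega'}(\infty)$, so that $\eta=0$ for an MMSE encoder. The following hold for every $h\in\cH_K$ and every $P\ge0$.
\begin{itemize}
\item[i)] There is a factor $\alpha\in[0,1]$, generated from $\|X_p-X_d\|$ and private randomness, such that
\[
\hat X:=\alpha\,G_d(Z_d)+(1-\alpha)\,G_p(Z_d)
\]
satisfies
\[
T_h(p_X,p_{\hat X})\le P,\qquad
\E\|X-\hat X\|^2=D_d+\Phi_h(P)\le D_\Omega(P)+2\eta .
\]
\item[ii)] In the fixed-rate case with $\eta=0$, this decoder is optimal for $E_d$, that is, $D_{E_d}(P)=D_d+\Phi_h(P)$.
\end{itemize}
\end{theorem}

The proof first eliminates the decoder from the Lagrangian. What remains is a loss of the squared quantization error whose largest and smallest slopes have ratio at most $\kappa$. If a code in $\Omega$ beat $E_d$ under this loss by more than $2\eta$, then splicing it into $E_d$ would give a code in $\Omega'$ with MSE below the minimum. Convex duality then returns us to the constrained problem. Appendix~A contains the details.

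\begin{remark}
For $K=1$ we may take $\Omega'=\Omega$ in both rate models. By Minkowski's inequality, \eqref{Phi} is then solved by $S=\alpha r$ with the constant $\alpha=\min(\sqrt{P/D_d},1)$. With $\eta=0$, this is Theorem~1 of \citet{Yan22}. The term $2\eta$ shows that the conclusion is stable when the encoder is only approximately optimal.
\end{remark}

\begin{remark}
Take $K=\infty$ and an MMSE encoder with $2M$ messages, which always exists \citep{GL00}. For all $h\in\cH_\infty$ and $P\ge0$,
\[
D_{\Of_{2M}}(P)\ \le\ D_d+\Phi_h(P)\ \le\ D_{\Of_M}(P).
\]
Hence the error distributions of MMSE quantizers determine all of these D-P bounds to within one bit, or $1/d$ bit per dimension. By comparison, compensating for a doubled distortion requires halving the MMSE. For a white Gaussian source of large dimension $d$, that costs about $d/2$ bits.
\end{remark}

\begin{remark}
The factor is $\alpha=S/r_p$, where $r_p:=\|X_p-X_d\|$ and $S$ solves \eqref{Phi} with $r_p$ in place of $r$. Minimizing $(r_p-s)^2+\lambda h(s)$ pointwise gives the first three rules below, and the last is immediate. In the middle two, the threshold $\tau$ is set so that an active constraint holds with equality.
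\begin{center}
\begin{tabular}{lll}
\toprule
Constraint & Factor $\alpha$ & Threshold\\
\midrule
$W_2^2\le P$ & $\min(\sqrt{P/D_d},1)$ & \\
$W_1\le P$ & $(1-\tau/r_p)_+$ & $\E(r-\tau)_+=P$\\
${\rm TV}\le P$ & $\mathbf 1\{r_p>\tau\}$, ties randomized & $\Pr(\alpha=1)=P$\\
$W_\infty\le t$ & $\min(t/r_p,1)$ & \\
\bottomrule
\end{tabular}
\end{center}
The decoders $G_d$ and $G_p$ are the ones targeted by the training frameworks of \citet{Yan22}. Changing the perception measure therefore requires no new network.
\end{remark}

\section{Optimality of the Rate Overhead}

\subsection{Lower Bounds}

The next theorem shows that the factor $\kappa(K)$ cannot be lowered by any choice of encoder. It also shows that extra rate remains necessary when only one distance is of interest. The proof is in Appendix~B.

\begin{theorem}\label{lower}
Each of the following holds for a suitable finitely supported source.
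\begin{itemize}
\item[i)] Let $K\in(1,\infty]$ and $\kappa=\kappa(K)$. Let $(\Omega,\Omega')$ be $(\Of_M,\Of_N)$ with $N-1<\kappa(M-1)$, or $(\Ov_R,\Ov_{R'})$ with $R'<\kappa R$. There is a source such that every $E\in\Omega'$ has $D_E(P)>D_\Omega(P)$ for some $h\in\cH_K$ and some $P$.
\item[ii)] Let $h(s)=s^p$ with $p\in[0,\infty)\setminus\{2\}$, and let $2\le M\le N\le 2M-2$. There are a source and a level $P$ such that every MMSE encoder $E_d$ of $\Of_N$ has $D_{E_d}(P)>D_{\Of_M}(P)$.
\item[iii)] Let $h$ be as in ii), and let $\varepsilon\in(0,1)$. There are a source on the real line and an integer $M$ such that every $E\in\Of_M$ has $D_E(P)\ge(2-\varepsilon)D_{\Of_M}(P)>0$ for some $P$.
\end{itemize}
\end{theorem}

\begin{remark}
Consider the least resources with which, for every source, one encoder matches the benchmark for all of $\cH_K$. At fixed rate, the number of messages lies between $\lceil\kappa(M-1)+1\rceil$ and $\lceil\kappa M\rceil$. These differ by at most one, and for $K=\infty$ they are $2M-1$ and $2M$. At variable rate, the rate lies between $\kappa R$ and $\kappa R+2$. The two models thus behave very differently: serving all costs takes one extra bit in the first, and doubles the rate in the second.
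\end{remark}

\begin{remark}
An MMSE encoder with posterior sampling has perfect perception and distortion $2D_d$. So the loss in part iii) is the largest possible. With no extra rate, the worst-case loss of the best single encoder is a factor of exactly $1$ for $p=2$ and exactly $2$ for every other finite $p$.
\end{remark}

\subsection{Anisotropic Perception Measures}

Theorem~\ref{main} assumes that the transport cost depends only on the distance in which distortion is measured. This assumption cannot simply be dropped. The following example is proved in Appendix~C.

\begin{proposition}\label{aniso}
Let $X=(X_1,X_2)$ have independent blocks $X_1\sim\mathcal N(0,I_n)$ and $X_2\sim\mathcal N(0,I_n/4)$. Measure perception by the transport cost $\|x_2-y_2\|^2$, and let $M=2^n$. There is $\gamma>0$ such that, for all large $n$, no encoder with at most $2^{\gamma n}M$ messages satisfies $D_E(P)\le D_{\Of_M}(P)$ at both $P=0$ and $P=\infty$.
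\end{proposition}

\section{Conclusion}

One MMSE encoder and two decoders control the D-P tradeoff for every radial transport cost, at a fixed-rate price of one bit. The factor $\kappa(K)$ describes how the price falls to zero as the cost becomes quadratic, and it is optimal at both fixed and variable rate. We have not determined the least overhead when the encoder may be tailored to one given $W_p$. Our results also do not address the Kullback--Leibler divergence, or benchmarks that use common randomness.

\appendix

\section{Proof of Theorem 1}

For $\lambda>0$ and $u\ge0$, define
\begin{equation}\label{env}
c_\lambda(u):=\min_{s\ge0}\big\{(\sqrt u-s)^2+\lambda h(s)\big\}
=\min_{s\ge0}\big\{(\sqrt u-s)_+^2+\lambda h(s)\big\}.
\end{equation}
Since $h$ is nondecreasing, both minima may be restricted to $[0,\sqrt u]$. There they coincide, and they are attained by lower semicontinuity. Note that $c_\lambda(0)=0$.

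Let $s_\lambda(\rho)$ be the smallest minimizer for $u=\rho^2$. If $s$ and $s'$ are minimizers at $\rho<\rho'$, adding the two optimality inequalities gives $(\rho'-\rho)(s'-s)\ge0$. So $s_\lambda$ is nondecreasing, and hence measurable.

\begin{lemma}[Slopes]\label{slopes}
Let $h\in\cH_K$. Put $(a,b)=\big(\frac{\lambda}{1+\lambda},\frac{\lambda K}{1+\lambda K}\big)$ if $K<\infty$, and $(a,b)=(0,1)$ if $K=\infty$. Then
\[
a(v-u)\le c_\lambda(v)-c_\lambda(u)\le b(v-u)\quad(0\le u\le v),
\qquad\text{and}\qquad \frac{1+b}{1+a}\le\kappa(K).
\]
For finite $K$, the last inequality is an equality at $\lambda=1/\sqrt{2K}$.
\end{lemma}

\begin{proof}
Each function $u\mapsto(\sqrt u-s)_+^2$ is nondecreasing and $1$-Lipschitz, and therefore so is $c_\lambda$. This settles $K=\infty$.

Let $K<\infty$, and let $s$ be a minimizer at $u=\rho^2>0$. Comparing $s$ with $s+\epsilon$ and letting $\epsilon\downarrow0$ gives $\rho-s\le\lambda Ks$. In particular $s>0$. Comparing with $s-\epsilon$ gives $\rho-s\ge\lambda s$. Thus $1-s/\rho\in[a,b]$. The function $v\mapsto(\sqrt v-s)^2+\lambda h(s)$ lies above $c_\lambda$ and touches it at $u$. So $c_\lambda'(u)=1-s/\rho$ whenever the derivative exists. Since $c_\lambda$ is Lipschitz, integration gives the slope bounds. Finally,
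\[
\frac{1+b}{1+a}=1+\frac{K-1}{\lambda^{-1}+K+2+2K\lambda}
\le1+\frac{K-1}{K+2+2\sqrt{2K}}=\kappa(K),
\]
with equality when $\lambda^{-1}=2K\lambda$.
\end{proof}

\begin{lemma}[Eliminating the decoder]\label{elim}
Consider any system with message $Z$ and output $Y$ of finite distortion, and let $U=\E[X|Z]$. There is $X'\sim p_X$, jointly distributed with $Z$, such that
\[
\E\|X-Y\|^2+\lambda T_h(p_X,p_Y)\ge\E\|X-U\|^2+\E\,c_\lambda(\|X'-U\|^2).
\]
\end{lemma}

\begin{proof}
Because $X$ and $Y$ are conditionally independent given $Z$,
\begin{equation}\label{orth}
\E\|X-Y\|^2=\E\|X-U\|^2+\E\|Y-U\|^2 .
\end{equation}
Draw $X'$ given $Y$ according to an optimal coupling for $T_h$, and put $s=\|X'-Y\|$. Then $\|Y-U\|\ge(\|X'-U\|-s)_+$. By \eqref{env}, $\|Y-U\|^2+\lambda h(s)\ge c_\lambda(\|X'-U\|^2)$. Take expectations.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Exchange]\label{exch}
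Assume the hypotheses of Theorem~\ref{main}. Let $Z$ be the message of any encoder in $\Omega$, and let $U=f(Z)=\E[X|Z]$. For every $X'\sim p_X$ jointly distributed with $Z$,
\[
D_d+\E\,c_\lambda(r^2)\le\E\|X-U\|^2+\E\,c_\lambda(\|X'-U\|^2)+2\eta .
\]
\end{lemma}

\begin{proof}
Generate $Z_d,Z_1,Z_2$ conditionally independently given $X$, so that $(X,Z_1)$ has the law of $(X,Z)$ and $(X,Z_2)$ has the law of $(X',Z)$. Both $Z_1$ and $Z_2$ have the law of $Z$. Put $w=r^2$ and $w_i=\|X-f(Z_i)\|^2$. These variables are integrable. With $a,b$ from Lemma~\ref{slopes}, let
\[
\theta:=\frac{b-a}{1+b}\le1-\frac1\kappa\le\frac12 .
\]
We claim that
\begin{equation}\label{splice}
(1+b)\,D_{\Omega'}(\infty)\le\E w_1+a\,\E w_2+(b-a)\,\E\min(w,w_2).
\end{equation}

\emph{Fixed rate.} Let $C$ be the range of $f$, so that $|C|\le M$. Let $w_0=\dist(X,C)^2\le\min(w_1,w_2)$. Label the messages of $E_d$ by $1,\dots,N$, defining $G_d$ arbitrarily on unused labels. Choose a uniformly random set $A$ of $N-M$ labels, independently of everything else. The codebook $C\cup G_d(A)$ has at most $N$ points. So for each $A$, its nearest-neighbor MSE is at least $D_{\Omega'}(\infty)$. Its squared error is always at most $w_0$, and is at most $\min(w,w_0)$ when $Z_d\in A$. Averaging over $A$ gives
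\[
D_{\Omega'}(\infty)\le\frac MN\,\E w_0+\Big(1-\frac MN\Big)\E\min(w,w_0)
\le(1-\theta)\,\E w_0+\theta\,\E\min(w,w_0),
\]
where the second step uses $\theta\le1-M/N$. Multiplying by $1+b$ and using $w_0\le\min(w_1,w_2)$ proves \eqref{splice}.

\emph{Variable rate.} Define an encoder that privately selects one of three modes, independently of $(X,Z_d,Z_1,Z_2)$:
\begin{itemize}
\item with probability $1/(1+b)$, it sends $(0,Z_1)$;
\item with probability $a/(1+b)$, it sends $(0,Z_2)$;
\item with probability $\theta$, it sends $(1,Z_d)$ if $w<w_2$, and $(0,Z_2)$ otherwise.
\end{itemize}
Decode $(0,z)$ as $f(z)$ and $(1,z)$ as $G_d(z)$. The MSE is the right side of \eqref{splice} divided by $1+b$. It remains to check that this encoder belongs to $\Omega'$.

Write its message as $(F,V)$. Since $\Pr(F=1)\le\theta\le1-1/\kappa\le1/2$, we have $H(F)\le H_b(1/\kappa)$. Let $\ell=-\log p_Z$ and $\ell_d=-\log p_{Z_d}$. Gibbs' inequality gives
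\[
H(V|F)\le\E[\ell(V)\mathbf 1\{F=0\}]+\E[\ell_d(V)\mathbf 1\{F=1\}].
\]
As $\ell\ge0$, the first term is at most $H(Z)$ conditionally on each mode. As $\ell_d\ge0$, the second is at most $\theta H(Z_d)$. Therefore
\[
H(F,V)\le H_b(1/\kappa)+R+(1-1/\kappa)R'\le R',
\]
which proves \eqref{splice}.

To finish, Lemma~\ref{slopes} gives the pointwise bound
\[
c_\lambda(w)-c_\lambda(w_2)\le b(w-w_2)_+-a(w_2-w)_+=bw-aw_2-(b-a)\min(w,w_2).
\]
Add $w-w_1$, take expectations, and apply \eqref{splice}. This yields
\[
\E[w+c_\lambda(w)]-\E[w_1+c_\lambda(w_2)]\le(1+b)\big(D_d-D_{\Omega'}(\infty)\big)\le2\eta .\qedhere
\]
\end{proof}

\begin{lemma}[Duality]\label{dual}
For $0\le P<\infty$, the minimum in \eqref{Phi} is attained, and
\[
\Phi_h(P)=\sup_{\lambda>0}\big\{\E\,c_\lambda(r^2)-\lambda P\big\}.
\]
\end{lemma}

\begin{proof}
The laws of $(r,S)$ with the given first marginal and with $0\le S\le r$ form a convex set. It is tight and weakly closed, hence weakly compact. On this set, $\E(r-S)^2$ and $\E h(S)$ are affine and lower semicontinuous, and $S=0$ is feasible for every $P\ge0$. Hence the minimum is attained, and $\Phi_h$ is bounded, convex and lower semicontinuous on $[0,\infty)$.

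Extend $\Phi_h$ by $+\infty$ to $P<0$. The Fenchel--Moreau theorem gives
\[
\Phi_h(P)=\sup_{\lambda\in\mathbb{R}}\{\psi(\lambda)-\lambda P\},\qquad
\psi(\lambda):=\inf_{Q\ge0}\{\Phi_h(Q)+\lambda Q\}.
\]
For $\lambda<0$ we have $\psi(\lambda)=-\infty$. The value $\lambda=0$ can be omitted, because $\psi(0)\le\psi(\lambda)$ for arbitrarily small $\lambda>0$. For $\lambda>0$,
\[
\psi(\lambda)=\inf_S\E[(r-S)^2+\lambda h(S)]=\E\,c_\lambda(r^2),
\]
with the infimum attained at $S=s_\lambda(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Part i).} The pair $(X_p,Z_d)$ has the law of $(X,Z_d)$. Hence $X_p\sim p_X$, and $r_p=\|X_p-X_d\|$ has the law of $r$. Draw $S$ given $r_p$ according to a minimizer of \eqref{Phi}. Set $\alpha=S/r_p$, with $\alpha=0$ if $r_p=0$. Then
\[
\|\hat X-X_p\|=S,\qquad\|\hat X-X_d\|=r_p-S .
\]
The first identity gives $T_h(p_X,p_{\hat X})\le\E h(S)\le P$. The second, together with \eqref{orth}, gives $\E\|X-\hat X\|^2=D_d+\Phi_h(P)$.

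Now take any system with encoder in $\Omega$, finite distortion, and output $Y$ satisfying $T_h(p_X,p_Y)\le P$. By Lemmas~\ref{elim} and~\ref{exch}, for every $\lambda>0$,
\[
\E\|X-Y\|^2+2\eta\ge D_d+\E\,c_\lambda(r^2)-\lambda P .
\]
Take the supremum over $\lambda$ using Lemma~\ref{dual}, and then the infimum over systems. This gives $D_\Omega(P)+2\eta\ge D_d+\Phi_h(P)$.

\emph{Part ii).} Let $C_d$ be the range of $G_d$. Then $r=\dist(X,C_d)$ almost surely, since otherwise nearest-neighbor encoding would lower the MSE. Let $Y$ be any feasible output decoded from $Z_d$, and couple $X'\sim p_X$ optimally with $Y$. Put $r'=\dist(X',C_d)$ and $S=\min(\|X'-Y\|,r')$. Then $r'$ has the law of $r$, $\E h(S)\le P$, and $\|Y-X_d\|\ge r'-S$. By \eqref{orth}, the distortion of $Y$ is at least $D_d+\Phi_h(P)$.
\end{proof}

\section{Proof of Theorem 2}

\subsection{Estimates for Sources with Orthogonal Atoms}

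Parts i) and ii) use sources of the following form. With probability $p_i$, the source equals $x_i$, a positive multiple of the $i$-th coordinate vector. With the remaining probability $1-m$, where $m=\sum_ip_i<1$, it equals $0$. The finitely many indices are divided into groups, and all atoms in a group $A$ have the same norm $\rho_A$.

For an encoder with message $Z$, put $U=\E[X|Z]$ and $q_i=\Pr(X=x_i|Z)$. Let $U_A$ be the projection of $U$ on the coordinates in $A$, and define
\[
\sigma_A:=\rho_A^2\sum_{i\in A}p_i,\qquad g_A:=\E\|U_A\|^2=\rho_A^2\sum_{i\in A}\E q_i^2 .
\]
Then $0\le g_A\le\sigma_A$ and $\E\|X-U\|^2=\sum_A(\sigma_A-g_A)$.

\paragraph{Rate constraints.} We have
\begin{align}
\sum_i p_i^{-1}\,\E q_i^2&\le N-1+m &&\text{for encoders in }\Of_N,\label{gf}\\
\sum_i \log(1/p_i)\,\E q_i^2&\le R'+2m &&\text{for encoders in }\Ov_{R'}.\label{gv}
\end{align}
To see \eqref{gf}, let $z$ range over messages of positive probability. Then
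\[
p_i^{-1}\E q_i^2=\sum_zq_i(z)\Pr(Z=z|X=x_i)\le\sum_zq_i(z).
\]
Summing over $i$ gives at most $N-\sum_z\Pr(X=0|Z=z)\le N-(1-m)$.

To see \eqref{gv}, use $t\log t\ge-1$ twice to get, for $q\in[0,1]$,
\[
q\log\frac q{p_i}=q^2\log\frac1{p_i}+q^2\log q+(1-q)\,q\log\frac q{p_i}\ge q^2\log\frac1{p_i}-q-p_i .
\]
The contribution of the atom $0$ to $I(X;Z)$ is nonnegative by Jensen's inequality. Hence $R'\ge I(X;Z)\ge\sum_i\E[q_i\log(q_i/p_i)]$. Since $\E q_i=p_i$, this proves \eqref{gv}.

\paragraph{An upper bound on the Lagrangian.} Write $\mathcal L=\E\|X-Y\|^2+\lambda T_h(p_X,p_Y)$. Let $E^A$ be the encoder that identifies $X$ when it lies in group $A$, and otherwise sends one common message. Decode identified atoms exactly. On the common message, draw a posterior sample $X'$ and move it toward the origin by the distance $s_\lambda(\|X'\|)$. All vectors lie in the nonnegative orthant, so $\|X-Y\|^2\le\|X\|^2+\|Y\|^2$. This system therefore has
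\begin{equation}\label{UB}
\mathcal L\le\sum_{B\ne A}\sigma_B\Big(1+\frac{c_\lambda(\rho_B^2)}{\rho_B^2}\Big).
\end{equation}

\paragraph{A lower bound on the Lagrangian.} Take any system, with $X'$ from Lemma~\ref{elim} and $a$ from Lemma~\ref{slopes}. The function $e(u)=c_\lambda(u)-au$ is nonnegative, nondecreasing and $1$-Lipschitz. When $X'$ lies in group $A$, we have $\|X'-U\|^2\ge\rho_A^2-2\rho_A\|U_A\|$, and so $e(\|X'-U\|^2)\ge e(\rho_A^2)-2\rho_A\|U_A\|$. Lemma~\ref{elim} and the Cauchy--Schwarz inequality give
\begin{equation}\label{LB}
\mathcal L\ge\E\|X-U\|^2+a\,\E\|X'-U\|^2+\sigma_A\Big(\frac{c_\lambda(\rho_A^2)}{\rho_A^2}-a\Big)-2\sqrt{\sigma_Ag_A}.
\end{equation}

Suppose that $E^A\in\Omega$, and that the infimum of $\mathcal L$ over all decoders for an encoder $E$ exceeds the right side of \eqref{UB}. Let $P$ be the perception index of the system built for \eqref{UB}. Subtracting $\lambda P$ shows that $D_E(P)>D_\Omega(P)$. In parts i) and ii) it is therefore enough to establish such a gap.

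\subsection{Proof of Part i)}

The hypothesis is a strict inequality, $\kappa(K)\to2$, and $\cH_K\subset\cH_\infty$. So we may assume $K<\infty$. Take $\lambda=1/\sqrt{2K}$, so that $1+b=\kappa(1+a)$.

At fixed rate, put $\sigma=M-1$ and $\Gamma=N-1$. At variable rate, put $\Gamma=R'$ and choose $\sigma\in(R'/\kappa,R)$. In both cases $\Gamma<\kappa\sigma$. Fix an integer $L$ with
\begin{equation}\label{gap}
2\sqrt{\sigma\Gamma/L}<(1+a)(\kappa\sigma-\Gamma).
\end{equation}
We use $L$ groups, indexed by $k$, with norms $\rho_1<\dots<\rho_L$.
\begin{itemize}
\item At fixed rate, group $k$ has $M-1$ atoms, each of probability $\rho_k^{-2}$.
\item At variable rate, group $k$ has $n_k>2\sigma$ atoms, each of probability $\pi_k<1/4$, where $n_k\pi_k\log(1/\pi_k)=\sigma$. Their squared norm is $\rho_k^2=\log(1/\pi_k)$, which tends to infinity with $n_k$.
\end{itemize}
In both cases $\sigma_k=\sigma$ for every $k$. Let $\rho_1\to\infty$ and $\rho_{k+1}/\rho_k\to\infty$ for each $k<L$. Then $m\to0$. All $o(1)$ terms below refer to this limit and are uniform over encoders and decoders. The encoder $E^k$ has $M$ messages in the first case and entropy $\sigma+o(1)$ in the second. So eventually $E^k\in\Omega$ for all $k$.

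By \eqref{gf} or \eqref{gv}, every encoder in $\Omega'$ has $\sum_kg_k\le\Gamma+2m$. Hence $D_{\Omega'}(\infty)\ge L\sigma-\Gamma-2m$. Fix $E\in\Omega'$. The last bound applies to $\E\|X-U\|^2$. It also applies to $\E\|X'-U\|^2$, since the conditional law of $Z$ given $X'$ is again an encoder in $\Omega'$.

Choose $k$ with $g_k\le(\Gamma+2m)/L$. With $\rho_0=0$, set
\[
h(s)=s^2+(K-1)\min\big\{(s^2-\rho_{k-1}^2)_+,\ \rho_k^2\big\}.
\]
Then $h\in\cH_K$. Uniformly for $t\in[0,1]$, the ratio $h(\rho_jt)/\rho_j^2$ tends to $Kt^2$ if $j=k$, and to $t^2$ otherwise. Therefore $c_\lambda(\rho_j^2)/\rho_j^2$ tends to $b$ if $j=k$, and to $a$ otherwise. By \eqref{LB}, every decoder for $E$ has
\[
\mathcal L\ge(1+a)(L\sigma-\Gamma)+(b-a)\sigma-2\sqrt{\sigma\Gamma/L}-o(1).
\]
For $E^k$, the right side of \eqref{UB} is $(1+a)(L-1)\sigma+o(1)$. The difference is
\[
(1+a)(\kappa\sigma-\Gamma)-2\sqrt{\sigma\Gamma/L}-o(1).
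\]
By \eqref{gap}, this is eventually positive, simultaneously for all $E\in\Omega'$. \qed

\subsection{Proof of Part ii)}

Choose $\delta>0$ with $(1+\delta)(N-1)<2(M-1)$. We use two groups. Group $A$ has $N-1$ atoms, each of probability $(1+\delta)\rho_A^{-2}$. Group $B$ has $M-1$ atoms, each of probability $\rho_B^{-2}$. Thus $\sigma_A=(1+\delta)(N-1)<2\sigma_B$.

Since $p\ne2$, we can let $\rho_A,\rho_B\to\infty$ with $(\rho_B/\rho_A)^{p-2}\to\infty$. Take $\lambda=(\rho_A\rho_B)^{1-p/2}$. Then $m\to0$, $\lambda\rho_A^{p-2}\to0$ and $\lambda\rho_B^{p-2}\to\infty$. From
\[
\frac{c_\lambda(\rho^2)}{\rho^2}=\min_{0\le t\le1}\big\{(1-t)^2+\lambda\rho^{p-2}t^p\big\}
\]
we get $c_\lambda(\rho_A^2)/\rho_A^2\to0$ and $c_\lambda(\rho_B^2)/\rho_B^2\to1$.

An MMSE encoder of $\Of_N$ does at least as well as $E^A$, so it has $g_A+g_B\ge\sigma_A$. By \eqref{gf}, it also has $g_A+(1+\delta)g_B\le\sigma_A+(1+\delta)m$. Hence $g_B\le(1+\delta)m/\delta=o(1)$. Apply \eqref{LB} to group $B$ with $a=0$, and use $\E\|X-U\|^2\ge\sigma_B-g_B$. Every decoder then has $\mathcal L\ge2\sigma_B-o(1)$. For $E^B\in\Of_M$, the right side of \eqref{UB} is $\sigma_A+o(1)$, which is eventually smaller. \qed

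\subsection{Proof of Part iii)}

Choose $\delta\in(0,1)$ and $L\ge2$ such that
\[
\big(1+(1-\delta)^3\big)\,2^{-1/(L-1)}\ge2-\varepsilon .
\]
For $k=1,\dots,L$, let $v_k=2^{(k-1)/(L-1)}$. Given positive masses $m_k$ with sum one, put
\[
\rho_k=\sqrt{v_k/m_k},\qquad P_k=m_k\rho_k^p=v_k^{p/2}m_k^{1-p/2}.
\]
Because $p\neq2$, the masses can be chosen so that $P_{k+1}\le\frac12\delta^{p+1}P_k$ for all $k<L$. A rapidly decreasing geometric sequence works for $p<2$, and a rapidly increasing one works for $p>2$.

The source has $L$ pairs of atoms. Pair $k$ consists of the points $t_k\pm\rho_k$, each of mass $m_k/2$. Place the centers $t_k$ so that atoms of different pairs are at distance at least $4/\sqrt{\min_km_k}$. Let $M=2L-1$. There are more atoms than messages, so $D_{\Of_M}(P)>0$ for all $P$. Replacing pair $k$ by $t_k$ and reproducing all other atoms exactly shows that
\begin{equation}\label{merge}
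D_{\Of_M}(P_k)\le v_k .
\end{equation}

Let $E\in\Of_M$, and let $C$ be the range of $U=\E[X|Z]$. Two distinct atoms $x,x'$ share a nearest point of $C$, so $\dist(x,C)+\dist(x',C)\ge|x-x'|$. If they belong to different pairs, then $\E|X-U|^2\ge4$. If they form pair $k$, then $\E|X-U|^2\ge v_k$. In the first case, and in the second case with $k=L$, we obtain $D_E(P_1)\ge2\ge2D_{\Of_M}(P_1)$.

It remains to treat pair $k$ with $k<L$. Let $Y$ be any output with $T_h(p_X,p_Y)\le P_{k+1}$, and couple $X'\sim p_X$ optimally with it. Markov's inequality gives
\[
\Pr(|X'-Y|>\delta\rho_k)\le\frac{P_{k+1}}{(\delta\rho_k)^p}\le\frac{\delta m_k}2 .
\]
So the event $\{X'=x,\ |X'-Y|\le\delta\rho_k\}$ has probability at least $(1-\delta)m_k/2$. On it, $|Y-U|\ge(\dist(x,C)-\delta\rho_k)_+$. The same holds for $x'$. The two distances to $C$ sum to at least $2\rho_k$, so convexity gives $\E|Y-U|^2\ge(1-\delta)^3v_k$. By \eqref{orth} and \eqref{merge},
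\[
D_E(P_{k+1})\ge\big(1+(1-\delta)^3\big)v_k\ge(2-\varepsilon)v_{k+1}\ge(2-\varepsilon)D_{\Of_M}(P_{k+1}).
\]
This proves part iii). \qed

\section{Proof of Proposition 1}

We use the Gaussian rate-distortion theorem \citep[Chapter 10]{CT06} in the following form. For $V\sim\mathcal N(0,\sigma^2I_n)$, any estimate of $V$ from $Z$ has MSE at least $n\sigma^22^{-2I(V;Z)/n}$. For each fixed $\beta\ge0$, codes with $\lfloor\beta n\rfloor$ bits achieve MSE $n\sigma^22^{-2\beta}+o(n)$.

Spending all $n$ bits on $X_1$ gives $D_{\Of_M}(\infty)\le n/2+o(n)$. Alternatively, spend $\lfloor3n/4\rfloor$ bits on $X_1$ and $\lfloor n/4\rfloor$ bits on $X_2$, and decode the second block by posterior sampling. This gives
\[
D_{\Of_M}(0)\le n\Big(2^{-3/2}+2\cdot\tfrac14\cdot2^{-1/2}\Big)+o(n)=\frac n{\sqrt2}+o(n).
\]

If the proposition were false, then along a sequence $n\to\infty$ there would be encoders with $H(Z)\le n+o(n)$ meeting both benchmarks. Let $U_j=\E[X_j|Z]$ and $\Delta_j=\E\|X_j-U_j\|^2/n$. By independence of the blocks, $I(X_1;Z)+I(X_2;Z)\le H(Z)$, and hence $\Delta_1\Delta_2\ge1/16-o(1)$. The benchmark at $P=\infty$ gives $\Delta_1+\Delta_2\le1/2+o(1)$. Together these force $\Delta_1,\Delta_2\to1/4$, and so $\E\|U_2\|^2=n/4-n\Delta_2=o(n)$.

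At $P=0$, the second block of the output satisfies $\E\|Y_2\|^2=n/4$. Minkowski's inequality gives $\E\|Y_2-U_2\|^2\ge n/4-o(n)$. By \eqref{orth}, $D_E(0)\ge3n/4-o(n)$. Since $3/4>1/\sqrt2$, this is a contradiction. \qed

\end{document}
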